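\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fcal}{\mathcal F_N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
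\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSig}{\mathbf\Sigma_x}
\newcommand{\bGam}{\mathbf\Gamma}

\title{\bf A Short Proof of Null Validity for a Peer-Effects Test in Heteroskedastic Fixed-Effects Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Cai, Li and Guo (2026) show that their leverage-adjusted statistic for peer effects is asymptotically standard normal in two-way fixed-effects panels, whatever the relative growth of the two panel dimensions. We give a short, self-contained proof. One deterministic inequality compares the kernel of the test with the off-diagonal Gram matrix of the raw instruments. That matrix is block diagonal, so the numerator reduces to a sum of conditionally independent terms, one for each individual. The same inequality justifies the studentization. No limit theorem for quadratic forms is needed, and fourth moments suffice where at least eight were assumed. The argument also covers their extensions to many covariates and to serially dependent covariates. In the latter, summable autocovariances replace mixing and physical-dependence conditions.

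\section{Introduction}\label{sec:intro}

A government may change its taxes because other governments have done so, and a worker's output may respond to that of colleagues. Before measuring such interactions, one would like to know whether there are any. With panel data this can be tested without knowing who interacts with whom, at the cost of one restriction for every ordered pair of individuals.

For $n$ individuals observed over $T$ periods, the model is
\[
 y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+\bm x_{it}'\bm\beta+\xi_i+\eta_t+\eps_{it},
\]
with covariates $\bm x_{it}\in\mathbb R^p$, fixed effects $\xi_i$ and $\eta_t$, and heteroskedastic errors. The hypothesis of interest is
\[
 H_0:\quad \alpha_{ij}=0\quad\text{whenever } i\ne j.
\]
\citet{cai2026} test it with a studentized quadratic form $T_N$ in the restricted residuals. Their main theorem states that $T_N\Rightarrow\mathcal N(0,1)$ under $H_0$ as $n\wedge T\to\infty$.

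We give a short proof of that theorem. The kernel $\bB$ of the test is a dense matrix built from a random projection and the inverse of its Hadamard square. We use it only through one bound on $\|\bB-\bG\|_F$, where $\bG$ is the Gram matrix of the raw instruments with its diagonal deleted. Since $\bG$ has no entries linking different individuals, its quadratic form is a sum of $n$ conditionally independent terms. What remains is the classical central limit theorem and a few moment calculations.

The closest work is \citet{cai2026} itself, to which the statistic and the limit theorems are due. As described in their Section~3.1, their proof uses the block structure of the instruments and small leverage to reach the central limit theorem of \citet{dejong1987} for generalized quadratic forms. We start from the same two features but use them to return to independent summands. Our comparison rests on that description, and we claim no priority for individual elementary estimates. The instruments come from \citet{jung2026}. \citet{boot2026} treat fixed $T$ with a different statistic.

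A second line of work supplies several of the tools. \citet{cattaneo2018} invert the Hadamard square of a residual maker when leverages are below one half, and \citet{mikusheva2024} use such an inverse to keep a zero diagonal after partialling out controls. Variance estimators built from products of squared residuals appear in \citet{crudu2021}. Summing over independent individuals to avoid conditions on $n/T$ is a familiar device in panel asymptotics; see \citet{hansen2007}.

The proof has two further consequences. It needs only four moments of the errors and covariates. It also gives the other null results of \citet{cai2026}, their Remark~1 and Theorem~3, the latter under weaker assumptions. We do not revisit their consistency theorem.

Section~\ref{sec:method} defines the statistic and the comparison kernel. Section~\ref{sec:theory} states the main result, Section~\ref{sec:weak} allows serial dependence, and Section~\ref{sec:conclusion} concludes. The proofs come last; Sections~\ref{app:lemmas}--\ref{app:main} contain the whole proof of the main theorem.

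\section{Methodology}\label{sec:method}

Let $N=nT$, and let $\ell$ and $m$ index the pairs $(i,t)$ in time-major order. The stacked outcomes, errors and covariates are $\bm y$, $\bm\eps$ and $\bX$. We write $\bX_i$ for the $T\times p$ submatrix belonging to individual $i$, and $\Fcal=\sigma(\bX,\eta_1,\dots,\eta_T)$. The operator $\diag$ extracts a diagonal, $\Diag$ forms a diagonal matrix, and $\circ$ is the Hadamard product. The Euclidean, Frobenius, operator and $L^q$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_q$. The positive constants $c$ and $C$ do not depend on $(n,T)$ and may change from line to line.

\subsection{The leverage-adjusted statistic}

Put $\bJ_k=k^{-1}\bm1_k\bm1_k'$, $\bM_k=\bI_k-\bJ_k$ and $\bM=\bM_T\otimes\bM_n$, and define the orthogonal projections
\[
 \bP=\bM\bX(\bX'\bM\bX)^{-1}\bX'\bM,\qquad \bR=\bM-\bP,\qquad \bH=\bI_N-\bR .
\]
The restricted residual is $\widehat{\bm u}=\bR\bm y$, which equals $\bR\bm\eps$ under $H_0$.

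The instrument matrix $\bZ$ has one column for each triple $(i',j,k)$ with $i'\ne j$ and $1\le k\le p$. The entry of that column in row $(i,t)$ is $\mathbf 1\{i=i'\}x_{jt,k}$. With $\bQ=\bR\bZ$, set
\[
 \bm\tau=(\bR\circ\bR)^{-1}\diag(\bQ\bQ'),\qquad
 \bB=(b_{\ell m})=\bR\{\bZ\bZ'-\Diag(\bm\tau)\}\bR .
\]
For every vector $\bm w$,
\begin{equation}\label{eq:hadamard}
 \diag\{\bR\Diag(\bm w)\bR\}=(\bR\circ\bR)\bm w,
\end{equation}
so $\bB$ has zero diagonal. The statistic of \citet{cai2026} is $T_N=S_N/\widehat V_N^{1/2}$, where
\[
 S_N=\widehat{\bm u}'\{\bQ\bQ'-\Diag(\bm\tau)\}\widehat{\bm u},\qquad
 \widehat V_N=2\sum_{\ell\ne m}b_{\ell m}^2\widehat u_\ell^2\widehat u_m^2 .
\]
Under $H_0$ we have $S_N=\bm\eps'\bB\bm\eps$. The proofs show that both inverses exist and $\widehat V_N>0$ with probability tending to one; otherwise $T_N$ may be defined arbitrarily.

\subsection{The raw off-diagonal kernel}

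Let $\bG=(g_{\ell m})$ be $\bZ\bZ'$ with its diagonal set to zero. Write $\bG_i$, $\bH_i$ and $\bP_i$ for the $T\times T$ principal submatrices of $\bG$, $\bH$ and $\bP$ that belong to individual $i$. Rows of $\bZ$ for different individuals have disjoint supports. Hence, after reordering by individual, $\bG$ is block diagonal with blocks $\bG_1,\dots,\bG_n$, whose off-diagonal entries are
\begin{equation}\label{eq:g}
 g_{i,ts}=\sum_{j\ne i}\bm x_{jt}'\bm x_{js},\qquad t\ne s .
\end{equation}
We measure leverage by
\[
 h_N=n^{-1}+T^{-1}+\max_i\|\bP_i\|_{\op},
\]
with $h_N=\infty$ if $\bX'\bM\bX$ is singular.

\section{Theory}\label{sec:theory}

We state the null limit and then the criterion from which it follows.

\subsection{Under the null}

\begin{assumption}\label{ass:error}
Given $\Fcal$, the errors $\eps_{it}$ are independent, with
\[
 \E(\eps_{it}\mid\Fcal)=0,\qquad
 \E(\eps_{it}^2\mid\Fcal)=\sigma_{it}^2=\sigma^2(\bm x_{it}),\qquad
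 \E(\eps_{it}^4\mid\Fcal)\le C .
\]
Also $\bar\sigma^2:=\E\sigma^2(\bm x_{it})\ge c$.
\end{assumption}

The conditional variances are then bounded above, but they may vanish with positive probability.

\begin{assumption}\label{ass:x}
The dimension $p$ is fixed and $n\wedge T\to\infty$. The $\bm x_{it}$ are i.i.d.\ over $(i,t)$ with mean zero and $\E\|\bm x_{it}\|^4\le C$. Their covariance matrix satisfies $\lambda_{\min}(\bSig)\ge c$.
\end{assumption}

These are Assumptions~1 and~2 of \citet{cai2026}, with the moment orders $8$ and $8+\nu_x$ both lowered to $4$.

\begin{theorem}\label{thm:null}
Under $H_0$ and Assumptions~\ref{ass:error} and~\ref{ass:x}, $T_N\Rightarrow\mathcal N(0,1)$.
\end{theorem}

The two panel dimensions have separate roles in the proof. A large $n$ provides many independent summands and makes the removal of time effects negligible. A large $T$ makes the removal of individual effects negligible and stabilizes the conditional variance. No step compares $n$ with $T$.

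\begin{remark}\label{rem:p}
Theorem~\ref{thm:null} remains true when $p$ grows with $p/T\to0$. In that case, replace the bound on $\E\|\bm x_{it}\|^4$ by the sub-Gaussian bound $\sup_{\|\bm a\|=1}\|\bm a'\bm x_{it}\|_{\psi_2}\le C$. This is Remark~1 of \citet{cai2026}; it is proved in Section~\ref{app:p}.
\end{remark}

\subsection{A criterion on the covariates}

Define
\[
 W_N=\Var(\bm\eps'\bG\bm\eps\mid\Fcal)=2\sum_i\sum_{t\ne s}g_{i,ts}^2\sigma_{it}^2\sigma_{is}^2 .
\]

\begin{proposition}\label{prop:criterion}
Let $H_0$ and Assumption~\ref{ass:error} hold. Suppose that, for some deterministic sequence $v=v_N>0$,
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $h_N\xrightarrow{p}0$;
\item $\max_i\E\|\bG_i\|_F^4=O(v^2/n^2)$;
\item $T^{-1}\sum_i\E\|\bG_i\bm1_T\|^2=o(v)$;
\item $\mathbb P(W_N\ge cv)\to1$ for some $c>0$.
\end{enumerate}
Then $\widehat V_N/W_N\xrightarrow{p}1$ and $T_N\Rightarrow\mathcal N(0,1)$.
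\end{proposition}

Conditions (b)--(d) involve neither $\bR$ nor $\bm\tau$. They concern only the sums \eqref{eq:g} and the variances. For Theorem~\ref{thm:null} they hold with $v=n^2T^2$.

\section{Extension to weakly dependent covariates}\label{sec:weak}

Proposition~\ref{prop:criterion} does not require the covariates to be independent over time. We now keep Assumption~\ref{ass:error} and replace Assumption~\ref{ass:x}.

\begin{assumption}\label{ass:weak}
The dimension $p$ is fixed and $n\wedge T\to\infty$. The trajectories $\{\bm x_{it}\}_{t\in\mathbb Z}$ are i.i.d.\ copies of one fixed, centered, strictly stationary process with $\E\|\bm x_{it}\|^8<\infty$ and nonsingular $\bSig$. With $\gamma(r)=\E(\bm x_{i0}'\bm x_{ir})$,
\[
 \sum_{r\in\mathbb Z}|\gamma(r)|<\infty,\qquad
 \inf_{r\ge1}\E(\sigma_{i0}^2\sigma_{ir}^2)\ge c .
\]
\end{assumption}

Assumption~6 of \citet{cai2026} has the same variance condition. It asks for more than sixteen moments and for a rate of either strong mixing or physical dependence. Each of these rates makes $\gamma$ summable, as we check in Section~\ref{app:weak}. The next result therefore contains their Theorem~3.

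\begin{theorem}\label{thm:weak}
Under $H_0$ and Assumptions~\ref{ass:error} and~\ref{ass:weak}, $T_N\Rightarrow\mathcal N(0,1)$.
\end{theorem}

Serial correlation changes the scale $v$. The proof controls $W_N$ through independence across individuals, which is why no mixing condition appears.

\section{Concluding remarks}\label{sec:conclusion}

To first order, residualization and the leverage adjustment together just delete the diagonal of the raw Gram matrix. The null limit is then a statement about independent individuals. The argument relies on each individual having a separate block of instruments, and on $T\to\infty$. Other instrument designs and fixed-$T$ panels would need a different comparison kernel.

\appendix
\section{Proofs and technical lemmas}

\subsection{Two lemmas}\label{app:lemmas}

The first lemma is standard; \citet{rio2009} gives it with a sharper constant.

\begin{lemma}\label{lem:four}
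Martingale differences $\zeta_1,\dots,\zeta_k\in L^4$ satisfy $\|\sum_j\zeta_j\|_4^2\le4\sum_j\|\zeta_j\|_4^2$.
\end{lemma}

\begin{proof}
Let $S$ be a partial sum and $\zeta$ the next term. Since $\E S^3\zeta=0$ and $4S\zeta^3\le2S^2\zeta^2+2\zeta^4$,
\[
 \E(S+\zeta)^4\le\E S^4+8\E S^2\zeta^2+3\E\zeta^4\le(\|S\|_4^2+4\|\zeta\|_4^2)^2 .
\]
Take square roots and use induction.
\end{proof}

The second lemma is deterministic and is the key step.

\begin{lemma}\label{lem:kernel}
If $h_N\le1/4$, then $\max_\ell H_{\ell\ell}\le h_N$, the matrix $\bR\circ\bR$ is invertible, and
\[
 \|\bB-\bG\|_F^2\le36\|\bH\bG\|_F^2
 \le36\Big(T^{-1}\sum_i\|\bG_i\bm1_T\|^2+h_N\|\bG\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
The principal submatrix of $\bM$ for individual $i$ is $(1-n^{-1})\bM_T$. Hence
\[
 \bH_i=\bJ_T+n^{-1}\bM_T+\bP_i\preceq\bJ_T+(h_N-T^{-1})\bI_T .
\]
The diagonal entries give $H_{\ell\ell}\le h_N$. Because $\bG$ is block diagonal,
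$\|\bH\bG\|_F^2=\tr(\bH\bG^2)=\sum_i\tr(\bG_i\bH_i\bG_i)$, and the second inequality follows.

By the Schur product theorem $\bH\circ\bH\succeq0$, so
\[
 \bR\circ\bR=\bI_N-2\,\bI_N\circ\bH+\bH\circ\bH\succeq\tfrac12\bI_N .
\]
Put $\bm\theta=\bm\tau-\diag(\bZ\bZ')$, so that $\bB=\bR\bG\bR-\bR\Diag(\bm\theta)\bR$. Both $\bB$ and $\bG$ have zero diagonal, so \eqref{eq:hadamard} gives
\[
 (\bR\circ\bR)\bm\theta=\diag(\bR\bG\bR)=\diag(\bR\bG\bR-\bG).
\]
Thus $\|\bm\theta\|\le2\|\bR\bG\bR-\bG\|_F$. Finally, $\bG-\bR\bG\bR=\bH\bG+\bR\bG\bH$, and therefore
\[
 \|\bB-\bG\|_F\le\|\bR\bG\bR-\bG\|_F+\|\bm\theta\|\le3\|\bR\bG\bR-\bG\|_F\le6\|\bH\bG\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:criterion}}

We work on the $\Fcal$-measurable event $\{h_N\le1/4,\ W_N\ge cv\}$, whose probability tends to one. A star marks moments and probabilities given $\Fcal$. Condition (a) forces $n\to\infty$. By (b) and Markov's inequality, and then by Lemma~\ref{lem:kernel} with (a) and (c),
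\begin{equation}\label{eq:orders}
 \|\bG\|_F^2=O_p(v),\qquad
 \sum_i\|\bG_i\|_F^4=O_p(v^2/n),\qquad
 \|\bB-\bG\|_F^2=o_p(v).
\end{equation}

\paragraph{The numerator.}
Since $\bB-\bG$ is symmetric with zero diagonal,
\[
 \E_*(S_N-\bm\eps'\bG\bm\eps)^2=2\sum_{\ell\ne m}(b_{\ell m}-g_{\ell m})^2\sigma_\ell^2\sigma_m^2=o_p(v).
\]
Next, $\bm\eps'\bG\bm\eps=\sum_iU_i$, where
\[
 U_i=2\sum_t\eps_{it}\sum_{s<t}g_{i,ts}\eps_{is}.
\]
Given $\Fcal$, the $U_i$ are independent and centered, with total variance $W_N$. Lemma~\ref{lem:four}, applied to the outer sum and then to the inner one, gives $\E_*U_i^4\le C\|\bG_i\|_F^4$. The Berry--Esseen inequality for independent summands \citep[Chapter~V]{petrov1975} and Cauchy--Schwarz yield
\[
 \sup_z\Big|\mathbb P_*\Big(\sum_iU_i\le zW_N^{1/2}\Big)-\Phi(z)\Big|
 \le\frac{C\sum_i\E_*|U_i|^3}{W_N^{3/2}}
 \le\frac{C(\sum_i\E_*U_i^4)^{1/2}}{W_N}=O_p(n^{-1/2}).
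\]
The left side is at most one, so its expectation tends to zero. Hence $S_N/W_N^{1/2}\Rightarrow\mathcal N(0,1)$.

\paragraph{The denominator.}
We have $\widehat u_\ell-\eps_\ell=-\sum_mH_{\ell m}\eps_m$ and $\sum_mH_{\ell m}^2=H_{\ell\ell}\le h_N$. Lemma~\ref{lem:four} gives $\|\widehat u_\ell-\eps_\ell\|_{4,*}\le Ch_N^{1/2}$, and so $\|\widehat u_\ell\|_{4,*}\le C$. Replacing one factor at a time and using Cauchy--Schwarz,
\[
 \|b_{\ell m}\widehat u_\ell\widehat u_m-g_{\ell m}\eps_\ell\eps_m\|_{2,*}
 \le C\big(|b_{\ell m}-g_{\ell m}|+h_N^{1/2}|g_{\ell m}|\big).
\]
Let $\widetilde V_N=2\sum_{\ell\ne m}g_{\ell m}^2\eps_\ell^2\eps_m^2$. Up to the factor $\sqrt2$, the square roots of $\widehat V_N$ and $\widetilde V_N$ are the Euclidean norms of the two arrays just compared. By the triangle inequality and \eqref{eq:orders},
\[
 \E_*\big(\widehat V_N^{1/2}-\widetilde V_N^{1/2}\big)^2
 \le C\big(\|\bB-\bG\|_F^2+h_N\|\bG\|_F^2\big)=o_p(v).
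\]
Now $\E_*\widetilde V_N=W_N$, and $\widetilde V_N$ is a sum of the $n$ conditionally independent terms $2\sum_{t\ne s}g_{i,ts}^2\eps_{it}^2\eps_{is}^2$. As $\E_*\eps_{it}^4\eps_{is}^4\le C$ for $t\ne s$, Minkowski's inequality gives
\[
 \Var_*(\widetilde V_N)\le C\sum_i\|\bG_i\|_F^4=O_p(v^2/n).
\]
Thus $\widetilde V_N/W_N\xrightarrow{p}1$, and then $\widehat V_N/W_N\xrightarrow{p}1$. Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:null}}\label{app:main}

We check (a)--(d) with $v=n^2T^2$.

\paragraph{Condition (a).}
Let $\bar{\bX}=n^{-1}\sum_i\bX_i$ and $\bar{\bm x}_i=T^{-1}\sum_t\bm x_{it}$. The rows of $\bM\bX$ for individual $i$ form the matrix $\bM_T(\bX_i-\bar{\bX})$. Also $\bI_N-\bM\preceq\bJ_T\otimes\bI_n+\bI_T\otimes\bJ_n$. Therefore
\begin{equation}\label{eq:leverage}
 \|\bP_i\|_{\op}\le\frac{4\max_j\|\bX_j\|_{\op}^2}{\lambda_{\min}(\bX'\bM\bX)},\qquad
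 \bX'\bM\bX\succeq\bX'\bX-T\sum_j\bar{\bm x}_j\bar{\bm x}_j'-n\bar{\bX}'\bar{\bX}.
\end{equation}
The matrices $T^{-1}\bX_j'\bX_j$ are i.i.d.\ with mean $\bSig$ and bounded second moments, so $N^{-1}\bX'\bX=\bSig+o_p(1)$. The two subtracted matrices have expected traces $N\E\|\bar{\bm x}_1\|^2$ and $T\tr\bSig$, both $o(N)$. Hence $\lambda_{\min}(\bX'\bM\bX)\ge cN$ with probability tending to one. Moreover
\[
 \max_j\|\bX_j\|_{\op}^2\le\Big(\sum_j\|\bX_j\|_F^4\Big)^{1/2}=O_p(n^{1/2}T),
\]
so $\max_i\|\bP_i\|_{\op}=O_p(n^{-1/2})$.

\paragraph{Conditions (b) and (c).}
For $t\ne s$, the $n-1$ terms of \eqref{eq:g} are i.i.d., centered and bounded in $L^4$, with variance $\tr(\bSig^2)$. By Lemma~\ref{lem:four},
\begin{equation}\label{eq:gmoments}
 \E g_{i,ts}^2=(n-1)\tr(\bSig^2),\qquad \|g_{i,ts}\|_4^2\le Cn .
\end{equation}
Minkowski's inequality gives $(\E\|\bG_i\|_F^4)^{1/2}\le CnT^2$, which is (b). Given the covariates of period $t$, the $g_{i,ts}$ with $s\ne t$ are independent and centered. Hence $\E\|\bG_i\bm1_T\|^2=\sum_{t\ne s}\E g_{i,ts}^2\le CnT^2$, and the left side of (c) is $O(v/T)$.

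\paragraph{Condition (d).}
Write $W_N=4\sum_{t<s}Y_{ts}$ with $Y_{ts}=\sum_ig_{i,ts}^2\sigma_{it}^2\sigma_{is}^2$. The three variables $g_{i,ts}$, $\sigma_{it}^2$ and $\sigma_{is}^2$ are independent, because \eqref{eq:g} omits individual $i$. By \eqref{eq:gmoments},
\[
 \E W_N=2n(n-1)T(T-1)(\bar\sigma^2)^2\tr(\bSig^2)\ge cv,\qquad \|Y_{ts}\|_2\le Cn^2 .
\]
Each $Y_{ts}$ depends only on periods $t$ and $s$, so at most $T^3$ of the covariances between them are nonzero. Thus $\Var(W_N)\le CT^3n^4=O(v^2/T)$, and Chebyshev's inequality gives (d). \qed

\subsection{Proof of Remark~\ref{rem:p}}\label{app:p}

Now $\tr(\bSig^2)\asymp p$, and $\E(\bm x_{jt}'\bm x_{js})^4\le C\E\|\bm x_{js}\|^4\le Cp^2$ for $t\ne s$. The bound in \eqref{eq:gmoments} becomes $Cnp$, and the same calculations give (b)--(d) with $v=n^2T^2p$.

For (a) we use \citet[Theorem~4.6.1]{vershynin2018}. If a $k\times p$ matrix has independent, centered, isotropic rows of bounded sub-Gaussian norm, then with probability at least $1-2e^{-u^2}$ all its singular values lie within $C(\sqrt p+u)$ of $\sqrt k$. Apply this with $u^2=T+\log n=o(N)$ to $\bX$, to $\sqrt n\,\bar{\bX}$ and to every $\bX_j$, each multiplied by $\bSig^{-1/2}$. With probability tending to one,
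\[
 \lambda_{\min}(\bX'\bX)\ge cN,\qquad n\|\bar{\bX}\|_{\op}^2+\max_j\|\bX_j\|_{\op}^2\le Cu^2 .
\]
The remaining matrix in \eqref{eq:leverage} has expected trace $n\tr\bSig=o(N)$. Hence $\max_i\|\bP_i\|_{\op}=O_p(u^2/N)=o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Let $\bA_j$ be $\bX_j\bX_j'$ with its diagonal set to zero. The $\bA_j$ are i.i.d., and their entries are bounded in $L^4$. Put
\[
 \bGam=\E\bA_1,\qquad \bD=(d_{ts})=\sum_j\bA_j,\qquad v=n^2T^2+n^3\|\bGam\|_F^2,
\]
and note that $\bG_i=\bD-\bA_i$.

\paragraph{Conditions (a) and (b).}
Let $L=T^{-1}\|\bX_1'\bX_2\|_F$. Then
\[
 \E\|\bar{\bm x}_1\|^2=T^{-2}\sum_{t,s}\gamma(t-s)\to0,\qquad
 \E L^2=T^{-2}\sum_{t,s}\gamma(t-s)^2\to0 .
\]
The proof of (a) in Section~\ref{app:main} used independence over time only to get the first of these limits, so (a) holds. Both $\|\bar{\bm x}_1\|$ and $L$ are bounded in $L^8$, and therefore
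\begin{equation}\label{eq:averages}
 \E\|\bar{\bm x}_1\|^4\to0,\qquad \E L^4\to0 .
\end{equation}
Lemma~\ref{lem:four}, applied to the centered entries of the $\bA_j$, gives
\begin{equation}\label{eq:dmoments}
 \sum_{t\ne s}\big(\|g_{i,ts}\|_4^2+\|d_{ts}\|_4^2\big)\le C\sum_{t\ne s}\{n+n^2\gamma(t-s)^2\}\le Cv/n .
\end{equation}
This implies (b) by Minkowski's inequality.

\paragraph{Condition (c).}
By independence, $\E\|\bG_i\bm1_T\|^2\le n^2\|\bGam\bm1_T\|^2+n\E\|\bA_1\bm1_T\|^2$. Summability of $\gamma$ gives $\|\bGam\bm1_T\|^2\le CT$. Either $\gamma$ vanishes at all nonzero lags, so that $\bGam=0$, or $\|\bGam\|_F^2\ge cT$ for large $T$. In both cases $\|\bGam\bm1_T\|^2\le C\|\bGam\|_F^2$ for large $T$.

The $t$th entry of $\bA_1\bm1_T$ is $\bm x_{1t}'(T\bar{\bm x}_1-\bm x_{1t})$. By \eqref{eq:averages} its $L^2$ norm is $o(T)$, uniformly in $t$. The left side of (c) is therefore $O(n^3\|\bGam\|_F^2/T)+o(n^2T^2)=o(v)$.

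\paragraph{Condition (d).}
For $t\ne s$, the sum $\sum_i\sigma_{it}^2\sigma_{is}^2$ has mean at least $cn$ and standard deviation at most $C\sqrt n$. Use $2(a-b)^2\ge a^2-2b^2$, and then Cauchy--Schwarz with \eqref{eq:dmoments}, to get
\[
 W_N\ge\sum_{t\ne s}d_{ts}^2\sum_i\sigma_{it}^2\sigma_{is}^2-C\sum_i\|\bA_i\|_F^2
 \ge cn\|\bD\|_F^2-O_p(v/\sqrt n).
\]
It remains to show that $\|\bD\|_F^2\ge cv/n$ with probability tending to one. With the Frobenius inner product,
\[
 \|\bD\|_F^2=\sum_j\|\bA_j\|_F^2+\sum_{j\ne k}\langle\bA_j,\bA_k\rangle,\qquad
 \langle\bA_j,\bA_k\rangle=\|\bX_j'\bX_k\|_F^2-\sum_t\|\bm x_{jt}\|^2\|\bm x_{kt}\|^2 .
\]
The second identity with $j=k$ and Jensen's inequality give $\E\|\bA_1\|_F^2\ge T^2\tr(\bSig^2)-CT$. So, for large $n$ and $T$,
\[
 \E\|\bD\|_F^2=n\E\|\bA_1\|_F^2+n(n-1)\|\bGam\|_F^2\ge cv/n .
\]
The same identity with $j\ne k$ and \eqref{eq:averages} give $\rho:=\|\langle\bA_1,\bA_2\rangle\|_2=o(T^2)$. The second-moment matrix of $\operatorname{vec}(\bA_1)$ has Frobenius norm $\rho$, so $\E\langle\bA_1,\bGam\rangle^2\le\rho\|\bGam\|_F^2$. By the variance formula for $U$-statistics \citep{hoeffding1948},
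\[
 \Var\Big(\sum_{j\ne k}\langle\bA_j,\bA_k\rangle\Big)
 \le4n^3\E\langle\bA_1,\bGam\rangle^2+2n^2\rho^2
 =o\big(n^3T^2\|\bGam\|_F^2+n^2T^4\big).
\]
Also $\Var(\sum_j\|\bA_j\|_F^2)\le CnT^4$. Both bounds are $o(v^2/n^2)$, so Chebyshev's inequality gives (d). \qed

\paragraph{Comparison with the original assumption.}
The strong-mixing branch of Assumption~6 in \citet{cai2026} has $\E\|\bm x_{it}\|^q<\infty$ for some $q>16$, and implies $\sum_r\alpha_x(r)^{1-16/q}<\infty$. The inequality $|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/q}\|U\|_q\|V\|_q$ of \citet{davydov1968}, applied to each coordinate, then makes $\gamma$ summable.

In the physical-dependence branch, let $\delta(k)$ be the $L^2$ change in $\bm x_{it}$ when the innovation at time $t-k$ is resampled. That branch implies $\sum_k\delta(k)<\infty$. Expand $\bm x_{it}$ in orthogonal martingale differences along the innovations. The difference at time $t-k$ has $L^2$ norm at most $\delta(k)$ \citep[Theorem~1]{wu2005}. Hence $|\gamma(r)|\le\sum_k\delta(k)\delta(k+r)$ for $r\ge0$, which is summable in $r$.

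\end{document}
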